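# On the Minimax Loss of Multicategory Classification with Sample Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a learner who must distinguish $M$ pattern classes with known *a priori* probabilities $p_i$, and who may choose the class from which each of its $n$ examples is drawn. Ratsaby [2003] assumed that some classifier has zero loss and that its $i^{th}$ decision region has an unknown VC-complexity $k_i$. He gave an algorithm whose loss is eventually at most of order $\sqrt{\ln n/n}$, and left open the case of positive Bayes loss. We ask what loss such queries can actually achieve. We give an on-line algorithm whose expected excess loss over the best classifier of complexity $k$ is at most a constant times

$$\sqrt{\frac{L_k^*D(k)}{n}}+\frac{D(k)}{n},\qquad D(k)=\Big(\sum_i\sqrt{p_ik_i}\Big)^2,$$

where $L_k^*$ is the loss of that classifier. This holds for every distribution, every $n$ and every $k$. It also holds with probability $1-\delta$ once $\ln(1/\delta)$ is added to $D(k)$. The algorithm is told none of $k$, $L_k^*$, $n$, $\delta$. For large $n$ and small $L_k^*$ we prove a matching lower bound whenever no $k_i$ exceeds the sum of the others. Every passive learner can be worse by a factor of order $M$. We also show that under noise no learner can guarantee the minimum of Ratsaby's criterion at finite sample sizes.

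*Key words:* Multicategory classification, Sample queries, Active class selection, Structural Risk Minimization, Minimax rates

## 1 Statement of the Problem

There are $M\ge2$ pattern classes, indexed by $[M]=\{1,\dots,M\}$. Class $i$ has a known probability $p_i>0$ and an unknown distribution $P_i$ on a feature space $\mathcal X$. Together these determine the law $P$ of a labeled example $(X,Y)$. The *loss* of a classifier $c:\mathcal X\to[M]$ is

$$L(c)=P(c(X)\ne Y).$$

A *sample query* names a class $i$ and is answered by an independent draw from $P_i$. A *learner* makes at most $n$ queries and outputs a classifier. Each query may depend on earlier answers and on internal randomness. A *passive* learner picks its classes independently according to $p$, and so sees an ordinary i.i.d. sample. The problem is to determine how small a loss can be guaranteed when the classes are picked adaptively.

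We use the following notation. The letter $C$ denotes an absolute constant which may change from line to line, while numbered constants are fixed. We write $p(B)=\sum_{i\in B}p_i$, $\mathbf 1=[1,\dots,1]$ and $a_+=\max\{a,0\}$. The *components* of a classifier are $c_i(x)=1_{\{c(x)=i\}}$. A *soft classifier* $g$ assigns to each $x$ a probability vector $[g_1(x),\dots,g_M(x)]$, and its loss is $L(g)=\mathrm E[1-g_Y(X)]$. As is customary, data-dependent selections are assumed measurable.

## 2 Learning Classification from Passive and Queried Data

For each pattern class $i$ fix a nested sequence $\mathcal B_{i,1}\subseteq\mathcal B_{i,2}\subseteq\cdots$ of nonempty classes of boolean functions, where $\mathcal B_{i,d}$ has VC-dimension at most $d$. These sequences form the *structure*. For a vector $k$ of positive integers let

$$\mathcal G_k=\{c: c_i\in\mathcal B_{i,k_i}\text{ for all }i\},\qquad L_k^*=\inf_{c\in\mathcal G_k}L(c).$$

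We assume that some $\mathcal G_k$ is nonempty, and use $L^*_k$ only for such $k$.

Passive learning is by now well understood. For two classes, VC-dimension $d$ and zero optimal loss, the optimal rate is $d/n$. This was proved in expectation by Haussler et al. [1994] and with optimal confidence by Hanneke [2016]. For optimal loss $L^*$, Mathiasen et al. [2026] attained the excess loss $\sqrt{L^*d/n}+d/n$, matching the lower bounds of Devroye & Lugosi [1995]. For many classes, Pabbaraju [2026] determined the zero-loss rate, and Li et al. [2026] determined the dependence on $L^*$ up to logarithms. In all of these works the class proportions are dictated by $P$.

### 2.1 The Sampling Criterion

Ratsaby [1998, 2003] proposed choosing the subsample sizes $m_i$ so as to minimize

$$\epsilon(m,k)=\sum_ip_i\sqrt{\frac{k_i\ln m_i}{m_i}}.$$

Let $\epsilon_n^*(k)$ be the minimum over integers $m_i\ge3$ with sum $n$. Theorem 1 of Ratsaby [2003] assumes that a classifier of zero loss lies in some $\mathcal G_{k^*}$, with $k^*$ minimal and unknown. It states that almost surely, for all large $n$, his algorithm has loss at most $C\epsilon(m(n),k^*)$, with $m(n)$ within distance one of the minimizer. It does not say when this begins to hold, and it comes with no lower bound.

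The same model was later studied experimentally under the name *active class selection* [Lomasky et al., 2007; Kottke et al., 2021]. One heuristic of Lomasky et al. requests more examples from the classes that are currently recognized less accurately, and our query rule is of this kind.

Optimal allocation among strata goes back to Neyman [1934]. Rolf et al. [2021] compute it for learning under an assumed power law for the group losses, and the square-root allocation of Section 3.1 is a case of their formula. Adaptive allocations with guarantees are known for linear regression [Sabato & Munos, 2014] and for the loss of the worst group [Shekhar et al., 2021]. To our knowledge the following has remained open.

**Question:** What is the minimax loss of learning with sample queries? Can a single algorithm attain it at finite sample sizes, without knowing the complexities and without assuming zero Bayes loss?

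## 3 Querying by confusion as a means of attaining the minimax loss

**Definition 1** (Effective complexity) *Let $D(k)=(\sum_i\sqrt{p_ik_i})^2$ and*

$$D_n(k)=\min_{B\subseteq[M]}\Big\{\Big(\sum_{i\notin B}\sqrt{p_ik_i}\Big)^2+n\,p(B)\Big\}.\tag{1}$$

The set $B$ collects the classes that are not worth learning from $n$ examples. The quantity $D_n(k)$ is nondecreasing in $n$ and in $k$, and

$$1\le D_n(k)\le D(k)\le\sum_ik_i.$$

If $\sum_im_i=n$, then the choice $B=\{i:m_i<k_i\}$ and the Cauchy–Schwarz inequality give

$$\frac{D_n(k)}n\le\sum_ip_i\min\Big\{1,\frac{k_i}{m_i}\Big\},\qquad\text{and hence}\qquad\frac{D_n(k)}n\le\epsilon_n^*(k).\tag{2}$$

### 3.1 Motivation

We first describe the idea informally. Without noise, $m_i$ examples should leave an error of about $k_i/m_i$ on class $i$. The best allocation is then $m_i\propto\sqrt{p_ik_i}$, with loss $D(k)/n$. It depends on the unknown $k$, and with noise there may be no single correct $k$ to estimate.

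Suppose instead that we hold a *pilot* classifier $g$, and that its errors involving class $i$ have probability $e_i$. If only these errors needed repair, class $i$ would contribute about $\sqrt{e_ip_ik_i/m_i}$ to the excess loss. The choice $m_i\propto e_i$ does not involve $k$, yet for every $k$ it makes the sum of these terms about $\sqrt{L(g)D(k)/n}$. Iterating, with each output as the next pilot, leads to the rate in the abstract.

There are two difficulties. First, the pilot's errors are at unknown locations, and we must charge for them without a logarithmic factor. Second, the errors that lead from a sparsely sampled class into each of many other classes cannot be estimated individually. We will therefore charge class $i$ only for errors on classes that are sampled at least as densely as $i$.

### 3.2 Structural Risk Minimization on a Weighted Sample

Fix a power of two $N$ and a soft classifier $g$. Define

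$$\Pi_{yi}=p_y\,\mathrm E_{X\sim P_y}\big|g_i(X)-1_{\{y=i\}}\big|,\qquad\text{so that}\qquad\sum_{y,i}\Pi_{yi}=2L(g).$$

**Definition 2** (Plan) *A plan consists of a set $H\subseteq[M]$, a number $\nu\ge0$, and rates $s_i\ge N$ with $\sum_ip_is_i\le5N$. Its confusions $e_i$, defect $\beta$ and scale $\rho$ are*

$$e_i=\sum_{y:\,s_y\ge s_i}\Pi_{yi},\qquad\beta=p(H^c)+\sum_{i\in H}(e_i-2\nu p_is_i)_+,\qquad\rho=\sqrt{1+N^2\nu}.$$

Given a plan, let $Q$ be the law of an example obtained by querying class $i$ with probability proportional to $p_is_i$. Give class $i$ the weight $w_i=N/s_i\le1$. For every bounded $f$,

$$\mathrm E_Q[w_Yf(X,Y)]=\kappa\,\mathrm E_Pf(X,Y),\qquad\kappa=\frac N{\sum_ip_is_i}\in[\tfrac15,1].\tag{3}$$

The complexity penalty is

$$\mathrm{pen}(k)=\sum_i\mathrm{pen}_i(k_i),\qquad\mathrm{pen}_i(d)=\min\{\rho\sqrt{p_id},\,Np_i\}.$$

Call the pair $(i,d)$ *abandoned* if $i\notin H$ or $\rho\sqrt{p_id}>Np_i$. With $\tau_i=w_i/(\rho\sqrt{p_i})$, put

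$$(\theta_{i,d},\,b_{i,d})=\begin{cases}(1,\ 0)&\text{if }(i,d)\text{ is abandoned},\\(\min\{1,\tau_i\sqrt d\},\ g_i)&\text{otherwise,}\end{cases}$$

and define

$$\zeta_k(x,y)=w_y\sum_{i:\,s_i\le s_y}\theta_{i,k_i}\big|b_{i,k_i}(x)-1_{\{y=i\}}\big|.$$

Since $0\le b_{i,d}\le g_i$, we have $0\le\zeta_k\le2$.

For a sample $S=\{(x_j,y_j)\}_{j=1}^t$ and $T\subseteq[t]$, write $\mathrm{err}_T(c)=\sum_{j\in T}w_{y_j}1_{\{c(x_j)\ne y_j\}}$. Let $C_1=C_0+1$, where $C_0$ is the constant of Lemma 6 below. Let $(\hat k^T,\hat c^T)$ minimize

$$\mathrm{err}_T(c)+(C_1+16)\,\mathrm{pen}(k)\tag{4}$$

over all $k$ and $c\in\mathcal G_k$. The minimum exists because (4) takes finitely many values. Ties are broken by a rule that depends only on the multiset of examples indexed by $T$. With $T$ a uniformly random subset of $[t]$, set

$$\phi(S)=2\,\mathrm E_T\Big[\mathrm{err}_T(\hat c^T)+C_1\mathrm{pen}(\hat k^T)+2\sum_{j\notin T}\zeta_{\hat k^T}(x_j,y_j)\Big].\tag{5}$$

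The minimizer of (4) is not our output. It serves to show that a good leave-one-out rule exists.

**Lemma 1** *For every pilot and plan there is a rule that maps each sample $S'$ to a soft classifier $h(\cdot\,;S')$, does not depend on the order of $S'$, and satisfies, for every sample $S$,*

$$\sum_jw_{y_j}\big(1-h_{y_j}(x_j;S^{-j})\big)\le\phi(S).$$

*Here $S^{-j}$ is $S$ without its $j^{th}$ example. The rule does not depend on the $P_i$.*

The proof is in Section 4.2. The *S-step* draws $Z_1,\dots,Z_{2N}$ independently from $Q$ and returns

$$g^+=\frac1N\sum_{t=N+1}^{2N}h(\cdot\,;Z_1,\dots,Z_{t-1}).\tag{6}$$

**Lemma 2** *Fix a pilot, a plan, a vector $k$, a classifier $c\in\mathcal G_k$ and $z\ge1$. With probability at least $1-4e^{-z}$,*

$$L(g^+)\le L(c)+C\Big(\sqrt{\frac{L(c)z}N}+\frac{\mathrm{pen}(k)+z}N+\beta\Big).$$

The proof is in Section A.

### 3.3 An On-Line Learning Algorithm

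Like Ratsaby's algorithm, ours alternates a greedy query step with a learning step. Our greedy step favors the class with the largest estimated confusion per example.

**Learning Algorithm CQ** (Confusion Queries)

**Initialization:** Let $g^{(0)}$ be any classifier.

**For** $r=1,2,\dots$, with $N=2^r$ and fresh examples in each step, **do:**

1. Obtain a plan by calling Procedure Allocate with the pilot $g^{(r-1)}$.
2. Let $g^{(r)}$ be the result (6) of the S-step for this pilot and plan.
3. **Output** the classifier returned by Procedure Round on $g^{(r)}$.

**Procedure Allocate** (input $g$, $N$)

1. Let $H$ be the complement of a set attaining the minimum in $D_N(\mathbf 1)$, and let $\gamma=\sum_{i\in H}\sqrt{p_i}$. Put $s_i=N$ for $i\notin H$. If $H$ is empty, return with $\nu=0$.
2. For $i\in H$, start $s_i$ at $s_i^0$, the least power of two that is at least $\max\{N,\,N/(\gamma\sqrt{p_i})\}$.
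3. Query each $y\in H$ until it has $\lceil p_ys_y\rceil$ examples $X_{y,1},X_{y,2},\dots$. For $i\in H$ compute
$$\hat e_i=\sum_{y\in H:\,s_y\ge s_i}\hat\Pi_{yi}^{\,s_i},\qquad\text{where}\quad\hat\Pi_{yi}^{\,q}=\frac{p_y}{\lceil p_yq\rceil}\sum_{j\le\lceil p_yq\rceil}\big|g_i(X_{y,j})-1_{\{y=i\}}\big|.$$
4. Find $i\in H$ maximizing $\hat e_i/(p_is_i)$. Record the current $s$ together with this maximum.
5. If doubling $s_i$ keeps $\sum_yp_ys_y\le5N$, double it and go to Step 3. Otherwise **return** $H$, the smallest recorded maximum $\nu$, and the vector $s$ recorded with it.

**Procedure Round** (input $g$, $N$)

For $u\in[0,1)$ let $c^u(x)$ be the least $i$ with $g_1(x)+\dots+g_i(x)>u$. Draw $N$ examples from $P$ and **return** a $c^u$ with the fewest errors on them. $\square$

**Lemma 3** *Procedure Allocate makes at most $6N$ queries and returns a plan. For $z\ge1$, with probability at least $1-e^{-z}$,*

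$$N\beta\le34(D_N(\mathbf 1)+z)\qquad\text{and}\qquad\rho^2\le4NL(g)+34(D_N(\mathbf 1)+z).$$

**Lemma 4** *For $z\ge1$, with probability at least $1-5e^{-z}$, the classifier $\hat c$ returned by Procedure Round satisfies $\sqrt{L(\hat c)}\le\sqrt{L(g)}+C\sqrt{z/N}$.*

The proofs are in Sections B and C. Stage $r$ makes at most $9\cdot2^r$ queries, so the first $R$ stages make at most $18\cdot2^R$. For $n\ge36$ let $\hat c_n$ be the output of the stage $R$ with $18\cdot2^R\le n<36\cdot2^R$. For smaller $n$ let $\hat c_n=g^{(0)}$. We can now state the main theorem.

**Theorem 1** *There is an absolute constant $C$ such that the following holds for every $M$, $p$, structure and distribution. For every $n\ge1$, $k$ and $0<\delta<1$, with probability at least $1-\delta$,*

$$L(\hat c_n)\le L_k^*+C\left(\sqrt{\frac{L_k^*\big(D_n(k)+\ln\frac1\delta\big)}n}+\frac{D_n(k)+\ln\frac1\delta}n\right).\tag{7}$$

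**Corollary 1** *For every $k$, almost surely, (7) holds for all large $n$ with $\ln\ln n$ in place of $\ln\frac1\delta$.*

Both are proved in Section D.

**Remark 1** The right side of (7) is not random, so it may be minimized over $k$. The structure need not contain the Bayes classifier. Since the algorithm does not use $\delta$, integrating (7) gives the expected bound of the abstract.

**Remark 2** Under Ratsaby's assumption the loss is almost surely $O(\ln\ln n/n)$, whereas $\epsilon_n^*(k^*)\ge\sqrt{\ln n/n}$. By (2), the expected loss is also at most $C\epsilon^*_n(k^*)$ at every sample size. Without his assumption, the excess loss is almost surely $O(\sqrt{\ln\ln n/n})$, which is still $o(\epsilon_n^*(k))$. We make no attempt to track the minimizer of his criterion.

Next we turn to lower bounds. Call $k$ *balanced* if $k_j\le\sum_{i\ne j}k_i$ for every $j$. Some such condition is needed, because any one component of a classifier is determined by the others. Put

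$$u_i=\sqrt{p_i/k_i},\qquad L_0=\sqrt{D(k)}\;\frac{\min_iu_i^2}{\max_iu_i}.$$

For equal $p_i$ and equal $k_i$ we have $L_0=1$.

**Theorem 2** *For each $M$ there is a structure with the following properties for every $p$ and every balanced $k$.*

*(a) Let $0\le L\le L_0$ and $n\ge D(k)/L_0$. For every learner, even one that knows $k$ and $L$, there is a distribution with a Bayes classifier in $\mathcal G_k$ and $L_k^*\le L$ such that*

$$\mathrm EL(\hat c)-L_k^*\ge\frac1{160}\max\Big\{\sqrt{\frac{LD(k)}n},\ \frac{D(k)}n\Big\}.$$

*(b) Let $n\ge\max_ik_i/p_i$. For every passive learner there is a distribution with $L_k^*=0$ such that $\mathrm EL(\hat c)\ge\sum_ik_i/(12n)$.*

**Remark 3** In the range of part (a), Algorithm CQ is therefore minimax optimal, and not knowing $k$ costs only a constant factor. To see the gain from querying, take $k_i=d$ for all $i$, $p_1=1-1/M$, and the other $p_i$ equal. Then $D(k)=4(1-1/M)d$, while $\sum_ik_i=Md$. Every passive learner is worse than Algorithm CQ by a factor of order $M$.

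When $L_k^*$ is large, $\epsilon_n^*(k)$ can be smaller than $\sqrt{D(k)/n}$ at moderate $n$. One might then hope to extend Ratsaby's theorem to an excess loss of $C\epsilon_n^*(k)$. The next result rules this out.

**Theorem 3** *Let $M$ be even and $p_i=1/M$. There is a structure such that, for every $n\ge M^4$ and every learner, there are a vector $k$ and a distribution with a Bayes classifier in $\mathcal G_k$ for which*

$$D(k)\le9M^2,\qquad\epsilon_n^*(k)\le C\sqrt{\frac{M\ln n}n},\qquad\mathbf P\Big(L(\hat c)-L_k^*\ge\frac M{32\sqrt n}\Big)\ge\frac14.$$

This excess is at least $\frac1{96}\sqrt{D(k)/n}$, so (7) is sharp here too. At $n=M^4$ it exceeds $\epsilon_n^*(k)$ by a factor of order at least $\sqrt{M/\ln M}$. Theorems 2 and 3 are proved in Sections E and F.

## 4 Technical Results

### 4.1 Two probability inequalities

The first inequality is standard.

**Lemma 5** *Let $\xi_1,\dots,\xi_t\in[0,1]$ be adapted to a filtration, with conditional means $\mu_j$ given the past. For $0<\lambda\le1$ and $z>0$, each of*

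$$\sum\xi_j\le(1+\lambda)\sum\mu_j+\frac{2z}\lambda,\qquad\sum\mu_j\le(1+\lambda)\sum\xi_j+\frac{2z}\lambda$$

*fails with probability at most $e^{-z}$.*

**PROOF.** By convexity, $\exp(\pm\lambda\sum\xi_j-(e^{\pm\lambda}-1)\sum\mu_j)$ has mean at most one. Apply Markov's inequality, together with $e^\lambda-1\le\lambda(1+\lambda)$ and $1-e^{-\lambda}\ge\lambda/(1+\lambda)$. $\square$

Let $\sigma_j$ be independent uniform signs. We use the following known consequence of chaining and the covering bound for VC classes [van der Vaart & Wellner, 1996, Corollary 2.2.8 and Theorem 2.6.4]. There is an absolute constant $K_0$ such that, for every nonempty $\mathcal F\subseteq\{0,1\}^J$ of VC-dimension at most $d$, with $J$ finite, and every real vector $a$,

$$\mathrm E\max_{f\in\mathcal F}\sum_j\sigma_ja_jf_j\le K_0\|a\|_2\sqrt d.\tag{8}$$

The next lemma bounds an offset Rademacher average, in the sense of Liang et al. [2015], uniformly over the complexity.

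**Lemma 6** *Let $C_0=\max\{8,2K_0^2\}$, $\tau>0$, and $0\le a_j\le w$. For each $d\ge1$ let $\mathcal F_d\subseteq\{0,1\}^J$ be nonempty with VC-dimension at most $d$. Then*

$$\mathrm E\max_{d:\,\tau\sqrt d\le1}\ \max_{f\in\mathcal F_d}\Big(\sum_j\sigma_ja_jf_j-\tau\sqrt d\sum_{j:\,\sigma_j=1}a_j-\frac{C_0w\sqrt d}\tau\Big)_+\le\frac w\tau,$$

*where an empty maximum is zero.*

**PROOF.** We may assume that $A=\sum a_j>0$. Put $F=\tau A/2+C_0w/\tau$. Since $\|a\|_2^2\le wA$, we have $F\ge\sqrt{2C_0}\,\|a\|_2$. For fixed $d$, the maximum over $f$ of the bracket equals $W_d-2x_d$, where

$$W_d=\max_{f\in\mathcal F_d}\sum_j\sigma_ja_j\big(f_j-\tfrac12\tau\sqrt d\big),\qquad x_d=\tfrac12F\sqrt d.$$

By (8), $\mathrm EW_d\le x_d$. Changing $\sigma_j$ changes $W_d$ by at most $2a_j$, so the bounded differences inequality gives

$$\mathrm E(W_d-2x_d)_+\le\int_{x_d}^\infty e^{-x^2/(2\|a\|_2^2)}dx\le\frac{\|a\|_2^2}{x_d}e^{-x_d^2/(2\|a\|_2^2)}\le\frac{4w}\tau e^{-2d}.$$

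The last step uses $x_d\ge\tau A/4$ and $x_d^2\ge4d\|a\|_2^2$. Sum over $d$, and note that $4/(e^2-1)<1$. $\square$

### 4.2 The leave-one-out rule

We now prove Lemma 1. Prediction by orienting a graph of labelings is due to Haussler et al. [1994]. For noisy labels and the role of Hall's theorem, see Long [1999] and Asilis et al. [2024]. From the binary argument of Mathiasen et al. [2026] we take the idea of verifying Hall's condition with an empirical minimizer on a random half of the sample, restricted to the relevant directions. The additional ingredients here are the class weights, the splitting of each line into pairs, and a second use of the pair identity, which brings in the pilot.

**PROOF of Lemma 1.** Fix $x_1,\dots,x_t$. For $v\in[M]^t$ write $\phi(v)$ for the value of (5) on the sample with labels $v$. A *line* $\ell$ in direction $j$ is a set of $M$ labelings that agree outside coordinate $j$. Put

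$$\omega(v)=\prod_jw_{v_j}^{-1},\qquad\omega_\ell=\omega(v)\,w_{v_j}\quad(v\in\ell).$$

The second quantity does not depend on the choice of $v\in\ell$.

**Claim 1** *For every $U\subseteq[M]^t$,*

$$\sum_\ell\omega_\ell(|\ell\cap U|-1)_+\le\sum_{v\in U}\omega(v)\phi(v).$$

On each line $\ell$ that meets $U$, say in direction $j$, choose as *leader* a member of $\ell\cap U$ whose $j^{th}$ label has the largest rate. Pair every other member of $\ell\cap U$ with the leader. Call this an *$i$-pair* if the other member has $j^{th}$ label $i$. The left side of the claim is the sum of $\omega_\ell$ over all pairs.

Let $J_i(v)$ be the set of directions in which $v$ belongs to an $i$-pair. There is at most one such pair in each direction. By the choice of leaders,

$$j\in J_i(v)\quad\Longrightarrow\quad s_{v_j}\ge s_i\ \text{ and }\ w_{v_j}\le w_i.\tag{9}$$

Fix $T$ and $i$. Let $\theta\ge0$ and $\psi_j\in[0,1]$ depend on $v$ only through its coordinates in $T$. The two members of an $i$-pair in a direction $j\notin T$ have the same $\theta$ and $\psi_j$, and exactly one of them has $v_j=i$. Hence

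$$\sum_{v\in U}\omega(v)\,\theta\!\!\sum_{j\in J_i(v)\setminus T}\!\!w_{v_j}\big|\psi_j-1_{\{v_j=i\}}\big|=\!\!\sum_{\substack{i\text{-pairs with}\\\text{direction}\notin T}}\!\!\omega_\ell\,\theta=\frac12\sum_{v\in U}\omega(v)\,\theta\!\!\sum_{j\in J_i(v)\setminus T}\!\!w_{v_j}.\tag{10}$$

Put $f_{ij}=|\hat c_i^T(x_j)-1_{\{v_j=i\}}|$. Let $\sigma_j=-1$ for $j\in T$ and $\sigma_j=1$ otherwise. Apply the first equality in (10) with $\theta=1$ and $\psi_j=\hat c_i^T(x_j)$. Each direction lies outside $T$ with probability $\frac12$, so the left side of the claim equals

$$2\sum_{v\in U}\omega(v)\,\mathrm E_T\Big[\sum_i\sum_{j\in J_i(v)\cap T}w_{v_j}f_{ij}+\sum_i\sum_{j\in J_i(v)}\sigma_jw_{v_j}f_{ij}\Big].\tag{11}$$

The first double sum is at most $\mathrm{err}_T(\hat c^T)$. To see this, fix $j$. If $v$ is not the leader in direction $j$, only $i=v_j$ contributes, and $f_{ij}=1_{\{\hat c^T(x_j)\ne v_j\}}$. If $v$ is the leader, every contributing $i$ differs from $v_j$. Then the terms $f_{ij}=1_{\{\hat c^T(x_j)=i\}}$ add up to at most $1_{\{\hat c^T(x_j)\ne v_j\}}$.

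For the second double sum, fix $v$ and $i$, and write $\hat d=\hat k_i^T$. We show that

$$\mathrm E_T\sum_{j\in J_i(v)}\sigma_jw_{v_j}f_{ij}\le\mathrm E_T\Big[\theta_{i,\hat d}\sum_{j\in J_i(v)\setminus T}w_{v_j}+C_1\mathrm{pen}_i(\hat d)\Big].\tag{12}$$

When $\theta_{i,\hat d}=1$, the sum on the left is at most the first term on the right. This proves (12) if $(i,1)$ is abandoned, since every $(i,d)$ is then abandoned.

Otherwise apply Lemma 6 on $J_i(v)$, which does not depend on $T$. Take $a_j=w_{v_j}$, $\tau=\tau_i$, and $w=w_i$, as (9) permits. Let $\mathcal F_d$ consist of the vectors $(|b(x_j)-1_{\{v_j=i\}}|)_j$ with $b\in\mathcal B_{i,d}$. Whenever $\theta_{i,\hat d}<1$ we have $\theta_{i,\hat d}=\tau_i\sqrt{\hat d}$ and $w_i\sqrt{\hat d}/\tau_i=\mathrm{pen}_i(\hat d)$. The remainder in Lemma 6 is $w_i/\tau_i=\mathrm{pen}_i(1)\le\mathrm{pen}_i(\hat d)$. This proves (12).

Now use (10) again, this time with $\theta=\theta_{i,\hat k_i^T}$ and $\psi_j=b_{i,\hat k_i^T}(x_j)$. Together with (9) it gives, for each $T$,

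$$\sum_{v\in U}\omega(v)\sum_i\theta_{i,\hat k_i^T}\sum_{j\in J_i(v)\setminus T}w_{v_j}\le2\sum_{v\in U}\omega(v)\sum_{j\notin T}\zeta_{\hat k^T}(x_j,v_j).$$

Substituting these bounds in (11) proves Claim 1.

**Claim 2** *There are probability distributions $G_\ell$, one on each line, such that $\sum_{\ell\ni v}\omega_\ell(1-G_\ell(v))\le\omega(v)\phi(v)$ for every $v$.*

By the minimax theorem it suffices to satisfy each nonnegative combination of these inequalities, with coefficients $\alpha_v$ say. Concentrate $G_\ell$ on a maximizer of $\alpha$ on $\ell$, and put $U_a=\{v:\alpha_v>a\}$. By Claim 1, the combined left side is

$$\sum_\ell\omega_\ell\Big(\sum_{v\in\ell}\alpha_v-\max_{v\in\ell}\alpha_v\Big)=\int_0^\infty\sum_\ell\omega_\ell(|\ell\cap U_a|-1)_+\,da\le\sum_v\alpha_v\omega(v)\phi(v).$$

This proves Claim 2.

Fix one such family $G$ for each tuple $(x_1,\dots,x_t)$. The labels other than the $j^{th}$ determine a line $\ell$, and $G_\ell$ is a prediction for the missing label. Dividing Claim 2 by $\omega(v)$ gives the inequality of the lemma for these predictions. Finally, define $h(x;S')$ by averaging the prediction for $x$ over all $t!$ orderings of $x$ together with the $t-1$ examples of $S'$. Since $\phi$ is invariant under reordering, the inequality is preserved. $\square$

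## 5 Conclusions

With sample queries, the total complexity $\sum_ik_i$ of passive learning is replaced by $(\sum_i\sqrt{p_ik_i})^2$. One algorithm achieves this at every sample size and noise level, without logarithmic factors, by sampling where its current classifier is confused.

Some questions remain. The output need not belong to the structure, and we make no claim of computational efficiency. Our lower bounds do not address the dependence on $\delta$. They also leave open the exact rate for unbalanced $k$ and outside the ranges of Theorems 2 and 3.

## A Proof of Lemma 2

The average (6) and the use of a forward and a backward martingale follow Aden-Ali et al. [2023] and Mathiasen et al. [2026]. The new point is to control the random quantity $\phi$.

If $(i,d)$ is not abandoned, then

$$N\theta_{i,d}\,\nu p_is_i\le\frac{N^2\nu}\rho\sqrt{p_id}\le\mathrm{pen}_i(d).$$

Let $k'$ be any complexity vector. By (3), class $i$ contributes at most $\theta_{i,k_i'}e_i$ to $\mathrm E_Q\zeta_{k'}$ if $(i,k'_i)$ is not abandoned, and at most $p_i$ if it is. In the latter case either $i\notin H$ or $Np_i=\mathrm{pen}_i(k_i')$. The definition of $\beta$ therefore gives

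$$N\,\mathrm E_Q\zeta_{k'}\le2\,\mathrm{pen}(k')+N\beta.\tag{A.1}$$

Let $S_t=(Z_1,\dots,Z_t)$ and $Z_t=(X_t,Y_t)$. Throughout this section $t$ ranges over $N+1,\dots,2N$, so $\sum_t1/t\le1$. Comparing the minimizer of (4) with $(k,c)$ gives

$$\phi(S_t)\le\mathrm{err}_{[t]}(c)+2(C_1+16)\,\mathrm{pen}(k)+8R_t,\tag{A.2}$$

where

$$R_t=\mathrm E_T\Big[\frac12\sum_{j\in[t]\setminus T}\zeta_{\hat k^T}(Z_j)-4\,\mathrm{pen}(\hat k^T)\Big].$$

Given $T$ and the examples in $T$, the vector $\hat k^T$ is fixed and the other examples are i.i.d. Since $0\le\zeta_{k'}\le2$, we have $\mathrm E_Qe^{\zeta_{k'}/2}\le\exp(\mathrm E_Q\zeta_{k'})$. Jensen's inequality and (A.1) now give $\mathrm Ee^{R_t}\le e^{2N\beta}$. A second use of Jensen's inequality gives $\mathrm E\exp(\sum_tR_t/t)\le e^{2N\beta}$. So, with probability at least $1-e^{-z}$,

$$\sum_tR_t/t\le2N\beta+z.\tag{A.3}$$

Fix $0<\lambda\le1$. We can write $\sum_t\mathrm{err}_{[t]}(c)/t=\sum_{j\le2N}\alpha_jw_{Y_j}1_{\{c(X_j)\ne Y_j\}}$, with constants $\alpha_j\in[0,1]$ whose sum is $N$. By (3) and Lemma 5, with probability at least $1-e^{-z}$,

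$$\sum_t\mathrm{err}_{[t]}(c)/t\le(1+\lambda)\kappa NL(c)+2z/\lambda.\tag{A.4}$$

Let $\xi_t=w_{Y_t}(1-h_{Y_t}(X_t;S_{t-1}))$. By (3), the conditional means of $\xi_t$ given $S_{t-1}$ add up to $\kappa NL(g^+)$.

Next let $\mathcal R_t$ be generated by the multiset $\{Z_1,\dots,Z_t\}$ and by $Z_{t+1},\dots,Z_{2N}$. These $\sigma$-fields increase as $t$ decreases, and $\xi_t$ is $\mathcal R_{t-1}$-measurable because $h$ is symmetric. By exchangeability and Lemma 1, $\mathrm E[\xi_t\mid\mathcal R_t]\le\phi(S_t)/t$. Applying Lemma 5 in both directions of time, with probability at least $1-2e^{-z}$,

$$\kappa NL(g^+)\le(1+\lambda)\sum_t\xi_t+\frac{2z}\lambda,\qquad\sum_t\xi_t\le(1+\lambda)\sum_t\frac{\phi(S_t)}t+\frac{2z}\lambda.$$

Combining these with (A.2)–(A.4) and $\kappa\ge\frac15$ yields

$$L(g^+)\le(1+\lambda)^3L(c)+C\Big(\frac{\mathrm{pen}(k)}N+\beta+\frac z{\lambda N}\Big).$$

Take $\lambda=\min\{1,\sqrt{z/(NL(c))}\}$. $\square$

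## B Proof of Lemma 3

Write $D_1=D_N(\mathbf 1)=\gamma^2+Np(H^c)$. If $H$ is empty, then $N\beta=N=D_1$ and $\rho=1$, and we are done. So assume that $H$ is nonempty.

Initially $\sum_ip_is_i\le N+\sum_{i\in H}2N\sqrt{p_i}/\gamma=3N$. Each doubling increases this sum by at least $N\min_ip_i$, so the procedure stops and returns a plan.

Removing $i$ from $H$ cannot decrease the expression in (1). Thus $\gamma^2\le(\gamma-\sqrt{p_i})^2+Np_i$, which gives $\sqrt{p_i}\ge\gamma/N$. Summing over $H$ shows that $|H|\le N$. The number of queries is therefore at most $5N+|H|\le6N$.

Regard each $X_{y,1},X_{y,2},\dots$ as an infinite sequence drawn in advance. For $q\in\{N,2N,4N,\dots\}$ let

$$H_q=\{i\in H:s_i^0\le q\},\qquad z_q=2|H_q|+z+2+\log_2(q/N).$$

Call $(A,I)$ *$q$-admissible* if $H\setminus H_q\subseteq A\subseteq H$ and $I\subseteq H_q$. There are $4^{|H_q|}$ such pairs. Write $\Pi(A,I)$ and $\hat\Pi^q(A,I)$ for the sums over $y\in A$ and $i\in I$.

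The variable $\hat\Pi^q(A,I)$ has mean $\Pi(A,I)$ and is a sum of independent terms in $[0,2/q]$, one for each example. Apply Lemma 5 with $\lambda=1$. Outside an event of probability at most $\sum_q2\cdot4^{|H_q|}e^{-z_q}\le e^{-z}$, all $q$ and all $q$-admissible pairs satisfy

$$\Pi(A,I)\le2\hat\Pi^q(A,I)+\frac{4z_q}q,\qquad\hat\Pi^q(A,I)\le2\Pi(A,I)+\frac{4z_q}q.\tag{B.1}$$

Assume (B.1). Since $\sum_q|H_q|/q=\sum_{i\in H}2/s_i^0\le2\gamma^2/N$, we have

$$\beta_0:=\sum_q\frac{4z_q}q\le\frac{16\gamma^2+8z+24}N\le\frac{32(D_1+z)}N.$$

*The defect.* At the returned $s$ we have $\hat e_i\le\nu p_is_i$ for all $i\in H$. Let $e_i'$ be the part of $e_i$ that comes from $y\in H$. For each $q$, apply the first inequality in (B.1) to the admissible pair

$$A=\{y\in H:s_y\ge q\},\qquad I=\{i\in H:s_i=q,\ e_i'>2\hat e_i\}.$$

Summing over $q$ gives $\sum_{i\in H}(e_i'-2\hat e_i)_+\le\beta_0$. For $y\notin H$ we have $\sum_{i\in H}\Pi_{yi}\le p_y$. Hence $\beta\le\beta_0+2p(H^c)\le34(D_1+z)/N$.

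*The scale.* Let $I^*$ be the set of classes ever selected in Step 4, including the last selection. Let $q_i$ be the rate of $i\in I^*$ when it was last selected. Carrying out all the doublings, including the refused one, would raise $\sum_ip_is_i$ from at most $3N$ to more than $5N$. Therefore $\sum_{i\in I^*}p_iq_i\ge N$.

At the last selection of $i$, the definition of $\nu$ gives $\nu p_iq_i\le\hat e_i\le\hat\Pi^{q_i}(H,\{i\})$. Group the classes by $q_i$ and use the second inequality in (B.1):

$$\nu N\le\sum_q\hat\Pi^q\big(H,\{i\in I^*:q_i=q\}\big)\le4L(g)+\beta_0.$$

The bound on $\rho^2=1+N^2\nu$ follows. $\square$

## C Proof of Lemma 4

Procedure Round is a multicategory form of the thresholding step of Mathiasen et al. [2026]. Fix $0<\lambda\le\frac12$.

Consider $N$ independent copies of a real random variable. For a lower half-line $I$, open or closed, let $\pi(I)$ be its probability and $N(I)$ the number of copies in it. We first show that, with probability at least $1-2e^{-z}$, all such $I$ satisfy

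$$(1-\lambda)N\pi(I)\le(1+\lambda)(N(I)+1)+2z/\lambda.\tag{C.1}$$

By the quantile transform, $\pi(I)\le U_{(N(I)+1)}$, where the $U_{(j)}$ are uniform order statistics and $U_{(N+1)}=1$. Represent $U_{(j)}$ as $W_j/W_{N+1}$, where the $W_j$ are partial sums of independent standard exponential variables.

The maximal inequality for the martingale $(1-\lambda)^je^{\lambda W_j}$ gives $W_j\le(1+\lambda)j+z/\lambda$ for all $j$. Chernoff's bound gives $W_{N+1}\ge(1-\lambda)N-z/\lambda$. Each statement fails with probability at most $e^{-z}$. The second implies $(1-\lambda)NU_{(j)}\le W_j+z/\lambda$, and (C.1) then follows from the first.

Put $F_i=g_1+\dots+g_i$ and $F_0=0$. The error event of $c^u$ is the disjoint union of $\{F_Y(X)\le u\}$ and $\{-F_{Y-1}(X)<-u\}$. Apply (C.1) to both variables. If $N_u$ is the number of sample errors of $c^u$, then for all $u$,

$$(1-\lambda)NL(c^u)\le(1+\lambda)(N_u+2)+4z/\lambda.$$

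Since $\int_0^1L(c^u)\,du=L(g)$, some fixed $u_0$ has $L(c^{u_0})\le L(g)$. By Lemma 5, $\min_uN_u\le N_{u_0}\le(1+\lambda)NL(g)+2z/\lambda$ with probability at least $1-e^{-z}$. Thus $L(\hat c)\le(1+C\lambda)L(g)+Cz/(\lambda N)$. Take $\lambda=\min\{\frac12,\sqrt{z/(NL(g))}\}$. $\square$

## D Proof of Theorem 1 and Corollary 1

Since $D_n(k)\ge1$, we may assume that $n\ge36$. Choose $c\in\mathcal G_k$ with $\sqrt{L(c)}\le\sqrt{L_k^*}+1/\sqrt n$, and put

$$L=L(c),\quad D=D_n(k),\quad z=\ln(13/\delta),\quad z_r=z+R-r,\quad\Delta_r=(D+z_r)/2^r.$$

At a stage $r\le R$ we have $D_N(\mathbf 1)\le D_N(k)\le D$. Using the set $B$ that attains $D_N(k)$ in (1), we also have

$$\mathrm{pen}(k)\le\rho\sqrt D+D.$$

Apply Lemmas 3 and 2 with $z_r$, each conditionally on the past. For an absolute constant $C_2\ge1$, with probability at least $1-5e^{-z_r}$,

$$L(g^{(r)})\le L+C_2\Big(\sqrt{L\Delta_r}+\sqrt{L(g^{(r-1)})\Delta_r}+\Delta_r\Big).\tag{D.1}$$

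These inequalities hold for all $1\le r\le R$ with probability at least $1-8e^{-z}$. On this event we show by induction that

$$\sqrt{L(g^{(r)})}\le\sqrt L+3C_2\sqrt{\Delta_r}.$$

For $r=0$ this holds because $\Delta_0\ge1$. For $r\ge1$ we have $\Delta_{r-1}\le4\Delta_r$, so (D.1) and the induction hypothesis give

$$L(g^{(r)})\le L+2C_2\sqrt{L\Delta_r}+(6C_2^2+C_2)\Delta_r\le\big(\sqrt L+3C_2\sqrt{\Delta_r}\big)^2.$$

Now apply Lemma 4 at stage $R$, and recall that $2^R>n/36$. With probability at least $1-13e^{-z}=1-\delta$,

$$\sqrt{L(\hat c_n)}\le\sqrt{L_k^*}+C\sqrt{\frac{D_n(k)+\ln(1/\delta)}n}.$$

Squaring gives (7).

For the corollary, note that $\hat c_n$ depends on $n$ only through $R$. Apply the theorem with $n=18\cdot2^R$ and $\delta=R^{-2}$ for $R\ge2$, and use the Borel–Cantelli lemma. $\square$

## E Proof of Theorem 2

We adapt the classical unseen-point and hypercube arguments (cf. Devroye & Lugosi [1995]). The masses are chosen so that a query is about equally informative whichever class it names.

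Let $\mathcal X=[0,M)$ and $I_i=[i-1,i)$. Let $\mathcal B_{i,d}$ consist of the indicators of sets that differ from $I_i$ in at most $d$ points. Its VC-dimension is $d$.

Split $I_i$ into $k_i$ equal subintervals, called *slots*, and give each the value $u_i$. The total value is $\Gamma=\sqrt{D(k)}$. If the number of slots is odd, discard one of least value. This loses at most a third of the slots and a third of the value.

List the remaining $2J$ slots class by class, and match slot $j$ with slot $j+J$. Since $k$ is balanced, no class has more than $J$ slots, so matched slots belong to different classes. In match $j$, call a class with the larger value the *guest*, denoted $i(j)$. Call the other class the *host*, and let $W_j$ be the host's slot. Then

$$J\ge\frac13\sum_ik_i,\qquad\sum_ju_{i(j)}\ge\frac\Gamma3.$$

All masses below are under the joint law $P$. Match $j$ receives a number $a_j\le\frac12\min_iu_i^2$, and each of its two classes places mass at most $a_j$ on atoms in $W_j$. Class $i$ thereby uses mass at most $p_i/2$. It spreads the rest uniformly on $I_i$. In particular, the host has uniformly spread mass at least $a_j$ in $W_j$. In both constructions below, a Bayes classifier gives one point of each $W_j$ to the guest and otherwise labels $I_i$ by $i$. It therefore lies in $\mathcal G_k$.

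We choose the distribution at random, and let $\bar m_i$ be the overall expected number of queries to class $i$. For part (a) we take $a_j=\eta u_{i(j)}$, which is permitted when $\eta\Gamma\le L_0/2$. Since class $i$ is the guest at most $k_i$ times,

$$\sum_ja_j\ge\frac{\eta\Gamma}3,\qquad\sum_j\frac{a_j^2\,\bar m_{i(j)}}{p_{i(j)}}\le\eta^2n.\tag{E.1}$$

*Zero loss.* In match $j$ the guest has one atom of mass $a_j$, placed uniformly at random in $W_j$, independently over $j$. The host has no atom. The probability that this atom is ever drawn is at most $a_j\bar m_{i(j)}/p_{i(j)}$.

Given that it is not drawn, its location is uniform and independent of $\hat c$. If $\hat c$ gives a fraction $f$ of $W_j$ to the guest, its expected loss on $W_j$ is then at least $a_j(1-f)+a_jf=a_j$. Hence

$$\mathrm EL(\hat c)\ge\sum_ja_j\Big(1-\frac{a_j\bar m_{i(j)}}{p_{i(j)}}\Big).\tag{E.2}$$

With $\eta=\Gamma/(6n)$, (E.1) shows that this is at least $D(k)/(36n)$. This proves (a) when $L\le D(k)/n$.

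A passive learner has $\bar m_i\le np_i$. Taking instead $a_j=1/(2n)$ in (E.2) gives at least $J/(4n)$, which proves (b).

*Positive loss.* Let $L>D(k)/n$. Put $\eta=L/(2\Gamma)$ and $\alpha=\sqrt{D(k)/(6Ln)}\le\frac12$. Fix two points $x_j^\pm\in W_j$ and draw independent uniform signs $\sigma_j$. At $x_j^\pm$ the host has mass $a_j/2$ and the guest has mass $a_j(1\pm\sigma_j\alpha)/2$. The Bayes loss is at most $\sum_ja_j\le L$.

Estimate $\sigma_j$ by $+1$ exactly when $\hat c(x_j^+)=i(j)$. A wrong estimate costs an excess loss of at least $a_j\alpha/2$. Flipping $\sigma_j$ changes only the guest's distribution, and the Kullback–Leibler divergence per query to the guest is

$$\frac{a_j}{p_{i(j)}}\,\alpha\ln\frac{1+\alpha}{1-\alpha}\le\frac{3\alpha^2a_j}{p_{i(j)}}.$$

By the chain rule, the divergence between the two transcript laws, averaged over $\sigma$, is at most $K_j=3\alpha^2a_j\bar m_{i(j)}/p_{i(j)}$. By Pinsker's inequality, their average total variation distance is at most $\sqrt{K_j/2}\le\frac14+\frac12K_j$. So the estimate of $\sigma_j$ is wrong with probability at least $\frac12(\frac34-\frac12K_j)$. By (E.1), the expected excess loss is at least

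$$\frac\alpha4\Big(\frac{\eta\Gamma}4-\frac32\alpha^2\eta^2n\Big)=\frac{\alpha L}{64}\ge\frac1{160}\sqrt{\frac{LD(k)}n}.$$

In each case some distribution in the family is at least as bad as the average. $\square$

## F Proof of Theorem 3

Let $K=M^3$. Let $\mathcal X$ be the union of disjoint copies $V_1,\dots,V_{M/2}$ of $\{0,1\}^K$, and write $\chi_u(x)=(-1)^{u\cdot x}$.

For $d\ge K$, let $\mathcal B_{2a-1,d}$ consist of the sets $\{x\in V_a:\chi_u(x)=1\}$ for $u\in\{0,1\}^K$, and let $\mathcal B_{2a,d}$ consist of their complements in $V_a$. For $d<K$ keep only $u=0$. Counting the sets shows that each of these classes has VC-dimension at most $d$.

Under a reference distribution $\mathbf P_0$, classes $2a-1$ and $2a$ are both uniform on $V_a$, for every $a$. Fix an $a$ for which the learner queries class $2a-1$ at most $2n/M$ times in expectation under $\mathbf P_0$.

Let $k$ equal $K$ on classes $2a-1$ and $2a$, and $1$ elsewhere. Then $\sqrt{D(k)}\le2M+\sqrt M\le3M$. Allotting at least $\lfloor n/4\rfloor$ examples to each of these two classes, and at least $\lfloor n/(2M)\rfloor$ to each other class, shows that $\epsilon_n^*(k)\le C\sqrt{M\ln n/n}$.

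Put $\alpha=M^2/(8\sqrt n)\le\frac18$. For $u\ne0$, obtain $\mathbf P_u$ from $\mathbf P_0$ by giving class $2a-1$ the density $1+\alpha\chi_u$ with respect to the uniform law. A Bayes classifier then lies in $\mathcal G_k$.

On $V_a$ let $f=1$ where $\hat c=2a-1$, and $f=-1$ elsewhere. If the mean of $f\chi_u$ on $V_a$ is less than $\frac12$, then $f\ne\chi_u$ on more than a quarter of $V_a$. The excess loss under $\mathbf P_u$ is then at least $\alpha/(4M)=M/(32\sqrt n)$.

Let $t=\lfloor16n/M\rfloor$, and let $F$ be the event that class $2a-1$ is queried more than $t$ times. Let $F_u$ be the event that $F$ fails and the mean of $f\chi_u$ is at least $\frac12$. Markov's inequality gives $\mathbf P_0(F)\le\frac18$. Parseval's identity gives $\sum_u\mathbf P_0(F_u)\le4$.

These events depend on class $2a-1$ only through its first $t$ examples. Their likelihood ratio is $\Lambda_u=\prod_{j\le t}(1+\alpha\chi_u(X_j))$. For distinct nonzero $u,u'$,

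$$\mathrm E_0\Lambda_u\Lambda_{u'}=1,\qquad\mathrm E_0\Lambda_u^2=(1+\alpha^2)^t\le e^{K/4}.$$

Since $K\ge8$, we have $e^{K/4}/(2^K-1)\le0.03$. Apply the Cauchy–Schwarz inequality to $F$ with the average of the $\Lambda_u$, and to each $F_u$ with $\Lambda_u$. This gives

$$\frac1{2^K-1}\sum_{u\ne0}\big(\mathbf P_u(F)+\mathbf P_u(F_u)\big)\le\sqrt{\frac{1.03}8}+\sqrt{4\cdot0.03}<\frac34.$$

So for some $u$, with $\mathbf P_u$-probability at least $\frac14$, neither event occurs and the excess loss is at least $M/(32\sqrt n)$. $\square$

## References

Aden-Ali I., Cherapanamjeri Y., Shetty A., Zhivotovskiy N. (2023), Optimal PAC Bounds Without Uniform Convergence, arXiv:2304.09167.

Asilis J., Devic S., Dughmi S., Sharan V., Teng S.-H. (2024), Regularization and Optimal Multiclass Learning, *Proc. Conference on Learning Theory*.

Devroye L., Lugosi G. (1995), Lower Bounds in Pattern Recognition and Learning, *Pattern Recognition*, Vol. 28.

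Hanneke S. (2016), The Optimal Sample Complexity of PAC Learning, *Journal of Machine Learning Research*, Vol. 17.

Haussler D., Littlestone N., Warmuth M. (1994), Predicting {0,1}-Functions on Randomly Drawn Points, *Information and Computation*, Vol. 115.

Kottke D., Krempl G., et al. (2021), Probabilistic Active Learning for Active Class Selection, arXiv:2108.03891.

Li X., Han A., Jiang J., Gao J. (2026), Optimistic Rates for Multiclass PAC Learning, arXiv:2608.10869.

Liang T., Rakhlin A., Sridharan K. (2015), Learning with Square Loss: Localization through Offset Rademacher Complexity, *Proc. Conference on Learning Theory*.

Lomasky R., Brodley C., Aernecke M., Walt D., Friedl M. (2007), Active Class Selection, *Proc. European Conference on Machine Learning*.

Long P. (1999), The Complexity of Learning According to Two Models of a Drifting Environment, *Machine Learning*, Vol. 37.

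Mathiasen M. E., Qian J., Zhivotovskiy N. (2026), An Optimal Agnostic PAC Algorithm, arXiv:2608.06363.

Neyman J. (1934), On the Two Different Aspects of the Representative Method, *Journal of the Royal Statistical Society*, Vol. 97.

Pabbaraju C. (2026), The Optimal Sample Complexity of Multiclass and List Learning, arXiv:2604.24749.

Ratsaby J. (1998), Incremental Learning with Sample Queries, *IEEE Trans. on PAMI*, Vol. 20, pp. 883–888.

Ratsaby J. (2003), On Learning Multicategory Classification with Sample Queries, *Information and Computation*, Vol. 185, pp. 298–327.

Rolf E., Worledge T., Recht B., Jordan M. I. (2021), Representation Matters: Assessing the Importance of Subgroup Allocations in Training Data, arXiv:2103.03399.

Sabato S., Munos R. (2014), Active Regression by Stratification, arXiv:1410.5920.

Shekhar S., Fields G., Ghavamzadeh M., Javidi T. (2021), Adaptive Sampling for Minimax Fair Classification, arXiv:2103.00755.

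van der Vaart A., Wellner J. (1996), "Weak Convergence and Empirical Processes", Springer.
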